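\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dd}{\mathsf{d}}

\title{Kantorovich Stability and Minimax Estimation of Bayesian Nash
Equilibrium under Contraction and Lipschitz Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Su and Xu~\cite{SX} showed that a strongly concave Bayesian game has a unique
equilibrium when its matrix $M$ of cross effects has spectral radius $\rho(M)<1$.
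We study how this equilibrium depends on the joint distribution of types, and how
well it can be estimated from $m$ independent type profiles. We assume Lipschitz
marginal utilities, types in cubes of dimension at most $d$, and a common prior
whose conditional distributions are $L$-Lipschitz in the Kantorovich metric. The
equilibrium then has mean-square smoothness of every order $s<1$ with
$s\le\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}/\log(2L+3)$, where $\kappa$ is a
condition number of order $1/(1-\rho(M))$. If the marginal densities are bounded
above and away from zero, it is H\"older continuous with exponent $\min\{1/2,s\}$
in the order-two Kantorovich distance between such priors, and it can be estimated
at the rate $m^{-\min\{1/(d+2),s/d\}}$, borderline values of $s$ excepted. For
$L\ge2$, a two-player game shows that these exponents cannot be improved beyond
replacing $2L+3$ by $2L-2$. As $\rho(M)\uparrow1$ they are of order
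$\sqrt{1-\rho(M)}$, whereas without a common prior the estimation exponent of the
same game is $O(1-\rho(M))$ for $L\ge3$. Under the total variation condition of
Su and Xu, the sharp exponents are $1/2$ and $1/(d+2)$.
\end{abstract}

\section{Introduction}

In Harsanyi's model of a game with private information~\cite{Har}, types are drawn
from a common prior, and each player forms a belief about its rivals by
conditioning on its own type. In applications the prior has to be estimated. A
Bayesian Nash equilibrium (BNE) depends on it through beliefs, beliefs about
beliefs, and so on, and an error in the prior enters at every one of these levels.
It is therefore not evident how much data are needed before a computed equilibrium
says anything about the true one.

One strand of the literature concerns existence and uniqueness of BNE with
continuous types and actions. Meirowitz~\cite{Mei} and Guo et al.~\cite{GXZ} obtain
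continuous equilibria from Schauder's theorem, and Ui~\cite{Ui} treats the
equilibrium as the solution of a monotone variational inequality. Su and
Xu~\cite{SX} collect the ratios of cross effects to own curvature in a matrix $M$
and prove that the optimal response mapping is a contraction when $\rho(M)<1$. If
beliefs are Lipschitz in the player's own type under the total variation (TV)
distance, their equilibrium is Lipschitz continuous. That condition excludes beliefs
with moving atoms, and its modulus can become large when signals become precise.

A second strand concerns dependence on the prior. Weak convergence of priors does
not by itself give convergence of equilibria, see Milgrom and Weber~\cite{MW} and
Kajii and Morris~\cite{KM}. Weinstein and Yildiz~\cite{WY} show that, under a
contraction condition, the influence of higher-order beliefs decays geometrically.
The closest quantitative results are \cite[Theorems 6.1 and 6.2]{SX}. The first
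bounds the change of equilibrium by the largest Kantorovich distance between
conditional distributions. The second uses the Kullback--Leibler (KL) divergence and
requires equal marginals. Su and Xu point out that they would like a bound in the
Kantorovich distance between the \emph{joint} distributions, and that the available
inequality goes the wrong way. Their bounds also do not apply directly to data: if
the prior has a density, its KL divergence from the empirical distribution is
infinite, and the empirical conditional distributions are point masses.

Finite-sample guarantees are available in other settings. Fu and Lin~\cite{FL}
learn equilibria of auctions with independent values. Tao and Xu~\cite{TX} study
Bayesian learning of an unknown type distribution in risk-averse games under a
related contraction condition. We are not aware of nonparametric minimax rates for
the equilibrium strategies of games with correlated types.

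In this paper we take up both questions for the games of~\cite{SX}, with Lipschitz
marginal utilities and types in cubes of dimension at most $d$. Beliefs are only
required to be $L$-Lipschitz in the Kantorovich metric, and errors are measured
ex ante. The answers are expressed through
\begin{equation}\label{eq:s}
q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\underline s:=\frac{\log(1/q)}{\log(2L+3)},\qquad
\overline s:=\frac{\log(1/q)}{\log(2L-2)},
\end{equation}
where $\kappa$ is the condition number in \eqref{eq:kappa}, and $\overline s$ is
used only for $L\ge2$. If $M$ is irreducible and each player has constant own
curvature, as in the Cournot examples of~\cite{SX}, then
$\log(1/q)=\operatorname{arccosh}(1/\rho(M))$. We call $s$ \emph{admissible} if
$0<s<1$ and $s\le\underline s$. The contributions are as follows.

\begin{itemize}
\item \textbf{Regularity of BNE.} The equilibrium may be a Weierstrass function,
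but it has mean-square smoothness of every admissible order
(Theorem~\ref{thm:reg}). The contraction argument gives an order proportional to
$1-\rho(M)$ as $\rho(M)\uparrow1$. The order $\underline s$ is proportional to
$\sqrt{1-\rho(M)}$. The gain comes from the common prior.

\item \textbf{Stability of BNE.} For priors with comparable marginals and
admissible $s\ne1/2$, the equilibrium is H\"older continuous with exponent
$\min\{1/2,s\}$ in the order-two Kantorovich distance between the joint
distributions. Under the TV condition, the exponent $1/2$ holds for the ordinary
Kantorovich distance and arbitrary marginals (Theorem~\ref{thm:stab}).

\item \textbf{Estimation of BNE.} If the marginal densities are bounded above and
away from zero, and $s\ne d/(d+2)$ is admissible, the equilibrium can be estimated
from $m$ type profiles at the rate $m^{-\min\{1/(d+2),s/d\}}$
(Theorem~\ref{thm:est}). This is faster than the classical rate $m^{-s/(2s+d)}$ for
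a regression function of smoothness $s$~\cite{Sto}. It involves the dimension of one
player's type, and not that of the joint distribution. Under the TV condition the
rate is $m^{-1/(d+2)}$ for arbitrary marginals (Theorem~\ref{thm:estTV}).

\item \textbf{Lower bounds.} For each $\kappa>1$, one two-player quadratic game shows
that the exponents under the TV condition are sharp and that, for $L\ge2$, the
others cannot be improved beyond replacing $\underline s$ by $\overline s$
(Example~\ref{ex:W}, Theorems~\ref{thm:lb1} and~\ref{thm:lb2}). If the players have
different priors and $L\ge3$, the estimation exponent of this game is $O(1-\rho(M))$.
\end{itemize}

Several tools are borrowed. The iteration behind Theorem~\ref{thm:reg} is the
Peaceman--Rachford splitting of Lions and Mercier~\cite{LM}, applied to information
constraints as in progressive hedging~\cite{RW,RS}. Its rate $q$ is familiar from
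convex optimization~\cite{GB}. We use it to prove regularity, much as Chebyshev
polynomials are used for reversible Markov chains~\cite{Car}. H\"older exponents
obtained by balancing a discount factor against a Lipschitz modulus are known for
value functions, see e.g.~\cite{MMR}. Our estimator combines fitted
iteration~\cite{MS} with the telescoping sums of multilevel Monte
Carlo~\cite{Gil,BJKK}, and the statistical lower bounds use Assouad's
method~\cite{Tsy}.

Section~\ref{se:model} sets up the model. Sections~\ref{se:reg}, \ref{se:stab}
and~\ref{se:est} treat regularity, stability and estimation. Section~\ref{se:lb}
gives the lower bounds, and Section~\ref{se:end} lists what remains open. Two
standard statistical lemmas are proved in the Appendix.

We use the following notation. The Euclidean norm and the induced matrix norm are
both written $\|\cdot\|$, and $\Lip(g)$ is the Lipschitz modulus of $g$. For
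$p\in\{1,2\}$, the Kantorovich (Wasserstein) distance $\dd_{\mathrm K,p}(\eta,\mu)$
is the minimum of $(\E\|\theta-\theta'\|^p)^{1/p}$ over couplings with
$\theta\sim\eta$ and $\theta'\sim\mu$. For $g=(g_1,\dots,g_n)$ we put
$\|g\|_{p,\eta}:=(\sum_i\|g_i\|_{\mathcal L^p(\eta)}^2)^{1/2}$. Thus
$\|\cdot\|_{2,\eta}$ is the Hilbert norm of $\mathcal L^2(\eta)$, with inner product
$\langle\cdot,\cdot\rangle_\eta$. The letters $C$ and $c$ denote positive constants
that may change from line to line. They depend on the game and on the parameters
$L,\gamma,c_0,s$, but not on the priors, the sample size or the iteration index. We
write $x\asymp y$ for $cy\le x\le Cy$.

\section{The Model}\label{se:model}

There are $n\ge2$ players, indexed by $i\in N$. Player $i$ has a type $\theta_i$ in
$\Theta_i=[0,1]^{d_i}$, an action $a_i$ in a compact convex set
$\A_i\subset\R^{z_i}$ with non-empty interior, and a utility function
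$u_i(a,\theta)$. Let $\Theta:=\prod_i\Theta_i$, $\A:=\prod_i\A_i\subset\R^z$ and
$d:=\max_id_i$. The common prior $\eta\in\mathscr P(\Theta)$ has marginals $\eta_i$
and conditional distributions $\eta_i(\cdot\mid\theta_i)$ on $\Theta_{-i}$, which we
call beliefs.

A function $g=(g_1,\dots,g_n):\Theta\to\R^z$ is \emph{adapted} if each $g_i$ depends
only on $\theta_i$. The set $\F$ of strategy profiles consists of the measurable
adapted functions with values in $\A$.

\begin{definition}[Bayesian Nash equilibrium]\rm
A profile $f^*\in\F$ is a BNE if, for all $i\in N$ and $\theta_i\in\Theta_i$,
\begin{equation}\label{eq:BNE}
f_i^*(\theta_i)\in\mathop{\arg\max}_{a_i\in\A_i}\int_{\Theta_{-i}}
u_i(a_i,f^*_{-i}(\theta_{-i}),\theta)\,d\eta_i(\theta_{-i}\mid\theta_i).
\end{equation}
\end{definition}

\begin{assumption}\label{ass:u}
Consider the BNE model \eqref{eq:BNE}. For $i\in N$:
(a) $u_i$ is continuous, and $\nabla_{a_i}u_i$ exists and is Lipschitz on
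$\A\times\Theta$;
(b) $u_i$ is strongly concave in $a_i$ with modulus $\sigma_i>0$, and
$\nabla_{a_i}u_i$ is $\beta\sigma_i$-Lipschitz in $a_i$, where $\beta\ge1$;
(c) $\nabla_{a_i}u_i$ is $\tau_{ij}$-Lipschitz in $a_j$ for each $j\ne i$.
Moreover, (d) the matrix $M$ with $M_{ii}=0$ and $M_{ij}=\tau_{ij}/\sigma_i$
satisfies $\rho(M)<1$.
\end{assumption}

The main addition to the conditions of~\cite{SX} is the upper bound on own
curvature in (b). By \cite[Theorem 4.1]{SX}, the model has a unique BNE, which we
denote by $f^*_\eta$.

\begin{definition}[Classes of priors]\rm
For $L>0$, $\M_L$ is the set of priors with a version of the beliefs such that
\begin{equation}\label{eq:L}
\dd_{\mathrm K,1}\big(\eta_i(\cdot\mid\theta_i),\eta_i(\cdot\mid\theta_i')\big)
\le L\|\theta_i-\theta_i'\|,\quad\forall\theta_i,\theta_i'\in\Theta_i,\ i\in N.
\end{equation}
We always use such a version. For $c_0>1$, $\M_{L,c_0}$ is the set of
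$\eta\in\M_L$ whose marginals $\eta_i$ have Lebesgue densities with values in
$[1/c_0,c_0]$. The set $\M_\gamma^{\rm TV}$ is defined like $\M_L$, with the TV
distance and a modulus $\gamma>0$ in \eqref{eq:L}.
\end{definition}

The class $\M_\gamma^{\rm TV}$ corresponds to \cite[Assumption 3.3(c)]{SX} and is
contained in $\M_L$ for $L=\gamma\operatorname{Diam}(\Theta)$. By
\cite[Theorems 3.2 and 4.2]{SX},
\begin{equation}\label{eq:SXlip}
\Lip(f^*_\eta)\le C,\quad\forall\eta\in\M_\gamma^{\rm TV}.
\end{equation}
A prior in $\M_{L,c_0}$ need not have a joint density.

Put $\rho:=\rho(M)$ if $M$ is irreducible, and otherwise fix any
$\rho\in(\rho(M),1)$. Define the \emph{condition number} $\kappa$ and the modulus
$\alpha$ by
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\beta+\rho}{1-\rho},\qquad
\alpha:=\frac{\kappa-1}{\kappa+1}=\frac{\beta-1+2\rho}{\beta+1}=\frac{2q}{1+q^2}.
\end{equation}

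We choose the units of the actions so that $\|M\|\le\rho$. To see that this is
possible, take positive vectors $w,\tilde w$ with $Mw\le\rho w$ and
$M^\top\tilde w\le\rho\tilde w$. These are the Perron vectors in the irreducible
case, and $(\rho I-M)^{-1}\mathbf 1$ and $(\rho I-M^\top)^{-1}\mathbf 1$ otherwise.
By the Cauchy--Schwarz inequality,
\[
\sum_i\frac{\tilde w_i}{w_i}(Mx)_i^2
\le\rho\sum_i\tilde w_i\sum_jM_{ij}\frac{x_j^2}{w_j}
\le\rho^2\sum_j\frac{\tilde w_j}{w_j}x_j^2 .
\]
Hence $\|DMD^{-1}\|\le\rho$ for $D=\operatorname{diag}((\tilde w_i/w_i)^{1/2})$.
Replacing $a_i$ by $D_{ii}a_i$ turns $M$ into $DMD^{-1}$, leaves $\beta$ unchanged,
and affects our results only through the constants.

Let $\Pi$ be the Euclidean projection of $\R^z$ onto $\A$. It acts player by player.
For $a\in\R^z$ and $g:\Theta\to\R^z$, define
\begin{align*}
T_i(a,\theta)&:=(\Pi a)_i+\frac{2}{(1+\beta)\sigma_i}\nabla_{a_i}u_i(\Pi a,\theta),\\
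(P_\eta g)_i(\theta_i)&:=\int_{\Theta_{-i}}g_i(\theta)\,d\eta_i(\theta_{-i}\mid\theta_i).
\end{align*}
The mapping $T$ is bounded and is Lipschitz in $\theta$, with modulus $\nu$, say. We
write $T(f)$ for the function $\theta\mapsto T(f(\theta),\theta)$, and put
$\Phi_\eta(f):=\Pi P_\eta T(f)$.

\begin{lemma}\label{lem:basic}
Suppose that Assumption~\ref{ass:u} holds and $\eta\in\M_L$. Then the following
assertions hold.
\begin{itemize}
\item[(i)] $T(\cdot,\theta)$ is $\alpha$-Lipschitz on $\R^z$ for every $\theta$.
\item[(ii)] $\Phi_\eta(f_\eta^*)=f_\eta^*$, and $\Phi_\eta$ is $\alpha$-Lipschitz
under $\|\cdot\|_{p,\eta}$ for $p=1,2$. In particular,
\begin{equation}\label{eq:res}
\|f-f_\eta^*\|_{p,\eta}\le(1-\alpha)^{-1}\|f-\Phi_\eta(f)\|_{p,\eta},
\quad\forall f\in\F.
\end{equation}
\item[(iii)] In $\mathcal L^2(\eta)$, $P_\eta$ is the orthogonal projection onto the
adapted functions, and $\Pi P_\eta$ is the metric projection onto the closed convex
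set $\F$.
\item[(iv)] If $\Lip(g)\le\ell$, then each $(P_\eta g)_i$ is $(1+L)\ell$-Lipschitz on
$\Theta_i$, and $\Lip(P_\eta g)\le(1+L)\ell$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
\underline{Part (i)}. Almost everywhere in $\A_i$, the derivative of $T_i$ in $a_i$
is symmetric with eigenvalues of absolute value at most $(\beta-1)/(\beta+1)$.
Hence
\begin{equation}\label{eq:block}
\|T_i(a,\theta)-T_i(a',\theta)\|\le\sum_j\tilde M_{ij}\|a_j-a_j'\|,\qquad
\tilde M:=\frac{(\beta-1)I+2M}{\beta+1},
\end{equation}
and $\|\tilde M\|\le\alpha$.

\underline{Part (ii)}. The fixed-point equation is the first-order condition for
\eqref{eq:BNE}. For the contraction property, take $\mathcal L^p(\eta)$-norms in
\eqref{eq:block} and use that conditional expectations and projections are
nonexpansive.

\underline{Part (iii)}. The $i$-th component of $P_\eta$ is the conditional
expectation given $\theta_i$ under $\eta$, which proves the first claim. For
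$f\in\F$ we thus have
$\|g-f\|_{2,\eta}^2=\|g-P_\eta g\|_{2,\eta}^2+\|P_\eta g-f\|_{2,\eta}^2$, and
$f=\Pi P_\eta g\in\F$ minimizes the last term pointwise.

\underline{Part (iv)}. The first claim follows from \eqref{eq:L}. Summing the squared
inequalities over $i$ gives the second. $\hfill\square$

Part (iii) relies on the common prior: the expectations of all the players form one
orthogonal projection in one Hilbert space.

\section{Regularity of BNE}\label{se:reg}

We measure smoothness by approximation. A function has \emph{mean-square smoothness
of order} $s\in(0,1)$ if, for every $r\in(0,1]$, it lies within
$\mathcal L^2(\eta)$-distance $Cr^s$ of a function with Lipschitz modulus
$Cr^{s-1}$. With the supremum norm in place of the $\mathcal L^2$-norm, this
property characterizes H\"older continuity of order $s$.

A step of the iteration $f\mapsto\Phi_\eta(f)$ multiplies the error by $\alpha$ and
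the Lipschitz bound by $\alpha(1+L)$. This gives the order
$\log(1/\alpha)/\log(1+L)$, which is proportional to $1/\kappa$ for large $\kappa$.
Only the conditional expectation destroys smoothness. We therefore use an iteration
that needs fewer conditional expectations, at the price of solving a
complete-information problem in each scenario $\theta$.

Let $\lambda:=\sqrt{1-\alpha^2}$, so that $q^2=(1-\lambda)/(1+\lambda)$. By Banach's
fixed-point theorem, for $y\in\R^z$ and $\theta\in\Theta$ the equation
\begin{equation}\label{eq:R}
(1+\lambda)a-T(a,\theta)=\lambda y
\end{equation}
has a unique solution $a\in\R^z$. Put $R(y,\theta):=2a-y$.

\begin{lemma}\label{lem:R}
Under Assumption~\ref{ass:u}, $R$ is $q$-Lipschitz in $y$ and $\bar\nu$-Lipschitz in
$\theta$, where $\bar\nu:=2\nu/(1+\lambda-\alpha)$.
\end{lemma}

\noindent\textbf{Proof.}
Let $a,a'$ solve \eqref{eq:R} for $y,y'$ and the same $\theta$. Put $x:=a-a'$ and
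$t:=T(a,\theta)-T(a',\theta)$. Then $\lambda(y-y')=(1+\lambda)x-t$ and
$\lambda(R(y,\theta)-R(y',\theta))=t-(1-\lambda)x$. Expanding the squares gives
\[
q^2\|(1+\lambda)x-t\|^2-\|t-(1-\lambda)x\|^2
=\frac{2\lambda}{1+\lambda}\big(\alpha^2\|x\|^2-\|t\|^2\big),
\]
which is nonnegative by Lemma~\ref{lem:basic}(i). If instead $y$ is fixed and
$\theta$ varies, then
$(1+\lambda)\|a-a'\|\le\alpha\|a-a'\|+\nu\|\theta-\theta'\|$. $\hfill\square$

For admissible $s$, define
\begin{equation}\label{eq:ell}
r_k:=q^{k/s},\qquad\ell_0:=0,\qquad\ell_{k+1}:=q(2L+3)\ell_k+\bar\nu .
\end{equation}
Since $2L+3\le q^{-1/s}$ and $s<1$, we have
$\ell_k\le\bar\nu\sum_{j<k}r_j^{s-1}\le Cr_k^{s-1}$.

\begin{theorem}[Regularity under a common prior]\label{thm:reg}
Suppose that Assumption~\ref{ass:u} holds, $\eta\in\M_L$ and $s$ is admissible. Let
$v^0:=0$ and
\begin{equation}\label{eq:PR}
f^k:=\Pi P_\eta v^k,\qquad
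v^{k+1}(\theta):=R\big(2f^k(\theta)-v^k(\theta),\theta\big).
\end{equation}
Then $f^k\in\F$ and, for all $k\ge0$,
\[
\|f^k-f_\eta^*\|_{2,\eta}\le Cq^k=Cr_k^s,\qquad\Lip(f^k)\le Cr_k^{s-1}.
\]
In particular, $f^*_\eta$ has mean-square smoothness of order $s$.
\end{theorem}

The profile $f^k$ involves at most $k$ nested conditional expectations. Thus
$O(\sqrt\kappa\log(C/\varepsilon))$ rounds of reasoning about beliefs determine the
equilibrium up to an ex ante error $\varepsilon$, whatever the number of players.

\noindent\textbf{Proof.}
Write \eqref{eq:PR} as $v^{k+1}=\Gamma(v^k)$. By Lemma~\ref{lem:basic}(iii),
$2\Pi P_\eta-I$ is the reflection through a closed convex subset of a Hilbert space,
so it is nonexpansive. By Lemma~\ref{lem:R},
\begin{equation}\label{eq:Gamma}
\|\Gamma(v)-\Gamma(v')\|_{2,\eta}\le q\|v-v'\|_{2,\eta}.
\end{equation}
Let $f^*:=f^*_\eta$ and $v^*:=f^*+\lambda^{-1}(T(f^*)-f^*)$. This function is bounded
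by a constant. Since $f^*=\Pi P_\eta T(f^*)$, the vector $P_\eta T(f^*)-f^*$ lies
pointwise in the normal cone to $\A$ at $f^*$. Therefore $\Pi P_\eta v^*=f^*$.
Moreover,
\[
\lambda(2f^*-v^*)=(1+\lambda)f^*-T(f^*),
\]
so $a=f^*(\theta)$ solves \eqref{eq:R} for $y=2f^*(\theta)-v^*(\theta)$. Hence
$\Gamma(v^*)=v^*$, and
\[
\|f^k-f^*\|_{2,\eta}\le\|v^k-v^*\|_{2,\eta}\le q^k\|v^*\|_{2,\eta}.
\]
If $\Lip(v^k)\le\ell_k$, then $\Lip(f^k)\le(1+L)\ell_k$ by
Lemma~\ref{lem:basic}(iv). Thus $\Lip(2f^k-v^k)\le(2L+3)\ell_k$, and
$\Lip(v^{k+1})\le\ell_{k+1}$ by Lemma~\ref{lem:R}. Induction completes the proof.
$\hfill\square$

The next example shows that neither $q$ nor the factor $2$ in front of $L$ is an
artifact of the proof.

\begin{example}[A Weierstrass equilibrium]\label{ex:W}\rm
Let $n=2$, $d_1=d$ and $d_2=1$, and let $x_i$ be the first coordinate of $\theta_i$.
For $\rho\in(0,1)$, the game $G_\rho$ has $\A_i=[-1/(1-\rho),1/(1-\rho)]$ and
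\[
u_i(a,\theta)=a_i(\cos\pi x_i+\rho a_j)-\tfrac12a_i^2,\qquad j\ne i.
\]
Here $\beta=1$, $\rho(M)=\alpha=\rho$ and $\kappa=(1+\rho)/(1-\rho)$, so every
$\kappa>1$ occurs. Unconstrained optimal responses are always feasible, and
\eqref{eq:BNE} reads
\begin{equation}\label{eq:lin}
f_i(\theta_i)=\cos\pi x_i+\rho\int f_j(\theta_j)\,d\eta_i(\theta_j\mid\theta_i).
\end{equation}

For an integer $b\ge2$, define the tent map $S:[0,1]\to[0,1]$ by
$\cos\pi S(x)=\cos\pi bx$. It is $b$-Lipschitz and preserves Lebesgue measure. Its
inverse branches $S_1,\dots,S_b$ are affine with slopes $\pm1/b$. Let $X$ be uniform
on $[0,1]$. Under the prior $\eta^0$, the pair $(x_1,x_2)$ equals $(X,S(X))$ or
$(S(X),X)$ according to an independent fair coin, and the other coordinates of
$\theta_1$ are independent and uniform. Both marginals are uniform. A player with
$x_i=x$ believes that $x_j$ has the distribution
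\[
\frac12\delta_{S(x)}+\frac1{2b}\sum_{l=1}^b\delta_{S_l(x)},
\]
so \eqref{eq:L} holds with modulus $(b+1/b)/2$.

Let $\phi_k(x):=\cos\pi b^kx$ for $k\ge0$, and $\phi_{-1}:=0$. Composition with $S$
sends $\cos\pi lx$ to $\cos\pi lbx$ for each integer $l\ge0$, and averaging over the
inverse branches is its adjoint. Hence the expectation of $\phi_k$ under the above
belief is $(\phi_{k+1}(x)+\phi_{k-1}(x))/2$. Since $\rho(q+1/q)=2$, substitution in
\eqref{eq:lin} shows that the equilibrium is $f_i^*(\theta_i)=W(x_i)$, where
\begin{equation}\label{eq:W}
W(x):=(1+q^2)\sum_{k\ge0}q^k\cos\pi b^kx .
\end{equation}
If $W$ has mean-square smoothness of order $s$, then its inner product with $\phi_k$
is $O(r^s+r^{s-1}b^{-k})$ for every $r$. Taking $r=b^{-k}$ gives
$s\le\log(1/q)/\log b$. For $L\ge2$ and $b=\lfloor2L\rfloor-1$, we have
$(b+1/b)/2<L$ and $b\ge2L-2$. Thus $\eta^0\in\M_L$ and $s\le\overline s$.
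\end{example}

\section{Stability of BNE}\label{se:stab}

We now compare the equilibria under two priors. Some regularity is needed for both
of them. For instance, the empirical distribution of a prior with atomless marginals
converges in the Kantorovich distance, but each sampled type reveals the whole
profile, so the empirical game has complete information.

We first compare the conditional expectations of a single function. Put $e_1:=1/3$
and $e_2:=1/2$.

\begin{lemma}\label{lem:cond}
Let $\eta,\mu\in\M_L$, let $g:\Theta\to\R^z$ be Lipschitz, and put
$\Delta:=P_\eta g-P_\mu g$.
\begin{itemize}
\item[(i)] If $p\in\{1,2\}$, $\|g\|_{2,\mu}\le B$, $\Lip(g)\le B/r$ and
$\dd_{\mathrm K,p}(\eta,\mu)\le\delta\le r$, where $B,\delta>0$, then
$\|\Delta\|_{p,\eta}\le CB(\delta/r)^{e_p}$.
\item[(ii)] $\|\Delta\|_{2,\eta}^2\le C\|g\|_\infty\Lip(g)\,\dd_{\mathrm K,1}(\eta,\mu)$.
\end{itemize}
\end{lemma}

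\noindent\textbf{Proof.}
Put $\tilde g:=g-P_\mu g$. Then $P_\eta\tilde g=\Delta$, $P_\mu\tilde g=0$ and
$\|\tilde g\|_{2,\mu}\le\|g\|_{2,\mu}$. Both $\tilde g$ and $\Delta$ are
$C\Lip(g)$-Lipschitz. For every bounded adapted $\chi$ we have
$\langle\chi,\Delta\rangle_\eta
=\langle\chi,\tilde g\rangle_\eta-\langle\chi,\tilde g\rangle_\mu$. With an optimal
coupling $(\theta,\theta')$ of $(\eta,\mu)$, this becomes
\begin{equation}\label{eq:test}
\langle\chi,\Delta\rangle_\eta
=\E\,\chi(\theta)^\top\big(\tilde g(\theta)-\tilde g(\theta')\big)
+\E\,\big(\chi(\theta)-\chi(\theta')\big)^\top\tilde g(\theta').
\end{equation}
Part (ii) follows by taking $\chi=\Delta$, because $\Delta$ and $\tilde g$ are
bounded by $C\|g\|_\infty$.

For part (i), assume $B=1$ and put $\epsilon:=\delta/r\le1$. If $p=2$, the choice
$\chi=\Delta$ and the Cauchy--Schwarz inequality give
$\|\Delta\|_{2,\eta}^2\le C\epsilon\|\Delta\|_{2,\eta}+C\epsilon$, as required. If
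$p=1$, take $\chi_i:=\Delta_i/\max\{t,\|\Delta_i\|\}$ for some $t>0$. Then
$\|\chi\|\le\sqrt n$ and $\Lip(\chi)\le C/(rt)$, so
$\E\|\chi(\theta)-\chi(\theta')\|^2\le C\epsilon/t$. By \eqref{eq:test},
\[
\|\Delta\|_{1,\eta}\le nt+\langle\chi,\Delta\rangle_\eta
\le nt+C\epsilon+C\sqrt{\epsilon/t}.
\]
It remains to choose $t=\epsilon^{1/3}$. $\hfill\square$

\begin{theorem}[Stability in the joint Kantorovich distance]\label{thm:stab}
Suppose that Assumption~\ref{ass:u} holds. Then the following assertions hold.
\begin{itemize}
\item[(i)] Let $\eta,\mu\in\M_L$ satisfy $\eta_i\le c_0^2\mu_i$ for all $i\in N$,
and let $s$ be admissible. Then
\begin{align}
\|f_\eta^*-f_\mu^*\|_{2,\eta}&\le C\,\dd_{\mathrm K,2}(\eta,\mu)^{\min\{1/2,s\}}
&&\text{if }s\ne1/2,\label{eq:stab2}\\
\|f_\eta^*-f_\mu^*\|_{1,\eta}&\le C\,\dd_{\mathrm K,1}(\eta,\mu)^{\min\{1/3,s\}}
&&\text{if }s\ne1/3.\label{eq:stab1}
\end{align}
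\item[(ii)] For $\eta,\mu\in\M_\gamma^{\rm TV}$ with arbitrary marginals,
$\|f_\eta^*-f_\mu^*\|_{2,\eta}\le C\,\dd_{\mathrm K,1}(\eta,\mu)^{1/2}$.
\end{itemize}
\end{theorem}

The condition on the marginals in part (i) holds when they are equal, as in
\cite[Assumption 6.2]{SX}, and also when $\eta,\mu\in\M_{L,c_0}$. Part (ii) is a bound
of the kind sought in \cite[Section 6]{SX}, for two priors that both satisfy the TV
condition.

\noindent\textbf{Proof.}
\underline{Part (i)}. Fix $p\in\{1,2\}$ with $s\ne e_p$. Since strategies are bounded,
it suffices to prove the bound $C\delta^{\min\{e_p,s\}}$ for every $\delta\in(0,1]$
with $\dd_{\mathrm K,p}(\eta,\mu)\le\delta$. Let $f^k$ be the profiles of
Theorem~\ref{thm:reg} for the prior $\mu$. Let $K$ be the largest integer with
$r_K\ge\delta$, so that $r_K\asymp\delta$. We show that $f^K$ is almost a fixed point
of $\Phi_\eta$.

The function $f^K-\Phi_\mu(f^K)$ has $\|\cdot\|_{2,\mu}$-norm at most
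$2\|f^K-f_\mu^*\|_{2,\mu}\le Cr_K^s$, and Lipschitz modulus at most $Cr_K^{s-1}$.
Passing from $\mu$ to $\eta$ along an optimal coupling gives
\[
\|f^K-\Phi_\mu(f^K)\|_{p,\eta}\le Cr_K^s+Cr_K^{s-1}\delta\le C\delta^s .
\]
Next, write $T(f^K)=\sum_{k=0}^Kg^k$, where $g^0:=T(f^0)$ and
$g^k:=T(f^k)-T(f^{k-1})$. By Theorem~\ref{thm:reg}, $\|g^k\|_{2,\mu}\le Cr_k^s$ and
$\Lip(g^k)\le Cr_k^{s-1}$. Applying Lemma~\ref{lem:cond}(i) to each term yields
\[
\|\Phi_\mu(f^K)-\Phi_\eta(f^K)\|_{p,\eta}
\le C\sum_{k=0}^Kr_k^s(\delta/r_k)^{e_p}\le C\delta^{\min\{e_p,s\}},
\]
because the sum is geometric. By \eqref{eq:res},
$\|f^K-f_\eta^*\|_{p,\eta}\le C\delta^{\min\{e_p,s\}}$. Finally, $f^K-f^*_\mu$ is
adapted, so the condition on the marginals gives
$\|f^K-f_\mu^*\|_{p,\eta}\le c_0\|f^K-f_\mu^*\|_{2,\mu}\le C\delta^s$.

\underline{Part (ii)}. By \eqref{eq:SXlip}, $g:=T(f_\mu^*)$ has bounded supremum norm
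and Lipschitz modulus. By \eqref{eq:res},
$\|f_\mu^*-f_\eta^*\|_{2,\eta}\le(1-\alpha)^{-1}\|P_\mu g-P_\eta g\|_{2,\eta}$, and
Lemma~\ref{lem:cond}(ii) applies. $\hfill\square$

\section{Estimation of BNE}\label{se:est}

Suppose now that the game and the class of priors are known, and that $\eta$ is
observed only through $m$ independent type profiles. Given a sample and a mesh $h$
with $1/h\in\mathbb N$, partition each $\Theta_i$ into cubes of side $h$. For
$g:\Theta\to\R^z$, let $(\hat Pg)_i(\theta_i)$ be the average of $g_i$ over the sampled
profiles whose $i$-th type lies in the same cube as $\theta_i$. An empty average is
zero.

\subsection{Beliefs that are Lipschitz in total variation}

Under the TV condition it is enough to solve the empirical game in which each player
observes only its cube.

\begin{theorem}[Estimation under the TV condition]\label{thm:estTV}
Suppose that Assumption~\ref{ass:u} holds. Let $1/h=\lceil m^{1/(d+2)}\rceil$, and let
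$\hat f$ be the solution of $\hat f=\Pi\hat PT(\hat f)$. Then
\[
\sup_{\eta\in\M_\gamma^{\rm TV}}\big(\E\|\hat f-f_\eta^*\|_{2,\eta}^2\big)^{1/2}
\le Cm^{-1/(d+2)} .
\]
\end{theorem}

\noindent\textbf{Proof.}
Let $\hat\eta$ be the empirical distribution. Since $\hat P$ is an orthogonal
projection in $\mathcal L^2(\hat\eta)$, the mapping $\Pi\hat PT$ is an
$\alpha$-contraction there. This determines $\hat f$ at the sample points, and the
equation then determines it everywhere. With $g:=T(f_\eta^*)$,
\[
\|\hat f-f_\eta^*\|_{2,\hat\eta}\le(1-\alpha)^{-1}\|\hat Pg-P_\eta g\|_{2,\hat\eta}.
\]
Consider a cube $Q\subset\Theta_i$ with probability $p_Q>0$ and sample count $m_Q$.
By \eqref{eq:SXlip}, $(P_\eta g)_i$ is within $Ch$ of $\E[g_i\mid\theta_i\in Q]$ on
$Q$. Given $m_Q\ge1$, the average over $Q$ has this mean and has variance at most
$C/m_Q$. The cube has empirical weight $m_Q/m$, so
\[
\E\|\hat f-f_\eta^*\|_{2,\hat\eta}^2\le C(h^2+h^{-d}/m).
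\]
On $Q$, the function $\hat f_i$ is constant and $f^*_{i,\eta}$ varies by at most $Ch$.
If $m_Q\ge mp_Q/2$, the contribution of $Q$ to $\|\hat f-f_\eta^*\|_{2,\eta}^2$ is
therefore at most four times its empirical contribution plus $Ch^2p_Q$. The opposite
event has probability at most $4/(mp_Q)$ by Chebyshev's inequality, and the
contribution is then at most $Cp_Q$. Summing over the cubes gives
$\E\|\hat f-f_\eta^*\|_{2,\eta}^2\le C(h^2+h^{-d}/m)$. $\hfill\square$

\subsection{Beliefs that are Lipschitz in the Kantorovich metric}

For an equilibrium of smoothness $s$, a single mesh balances a bias $h^s$ against a
stochastic error $(mh^d)^{-1/2}$, which leads to the rate $m^{-s/(2s+d)}$. We can do
better because the rough increments of the iteration \eqref{eq:PR} are small, and so
are their sampling errors. Each increment is estimated on its own mesh.

Take disjoint batches of the sample, of sizes $m_1,\dots,m_K$. Let $\hat P_k$ be the
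averaging operator built from batch $k$ with mesh $h_k$, where
\begin{equation}\label{eq:mesh}
\vartheta_k:=(m_kr_k^d)^{-1/(d+2)},\qquad
1/h_k:=\lceil1/(r_k\vartheta_k)\rceil .
\end{equation}
Let $\Lambda_k$ be the metric projection, in $\mathcal L^2$ of Lebesgue measure on
$\Theta$, onto the closed convex set of adapted functions whose components are
$(1+L)\ell_k$-Lipschitz. We take the continuous representative of the projection.
Starting from $\hat v^0=y^0=0$ and $\hat f^0=\Pi0$, put, for $k=1,\dots,K$,
\begin{equation}\label{eq:alg}
\begin{aligned}
\hat v^k(\theta)&:=R\big(2\hat f^{k-1}(\theta)-\hat v^{k-1}(\theta),\theta\big),\\
y^k&:=y^{k-1}+\hat P_k(\hat v^k-\hat v^{k-1}),\\
\hat f^k&:=\Pi\Lambda_ky^k .
\end{aligned}
\end{equation}
Here $y^k$ estimates $P_\eta\hat v^k$. The projection $\Lambda_k$ keeps the growth of
the Lipschitz moduli the same as in Theorem~\ref{thm:reg}. The running sum $y^k$ is
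stored unprojected, so the constant factor lost in the projection does not compound.

\begin{theorem}[Multiscale estimation of BNE]\label{thm:est}
Suppose that Assumption~\ref{ass:u} holds and that $s\ne d/(d+2)$ is admissible. For
all sufficiently large $m$, there are $K$ and $m_1,\dots,m_K$ with
$\sum_km_k\le m$, not depending on $\eta$, such that
\[
\sup_{\eta\in\M_{L,c_0}}\big(\E\|\hat f^K-f_\eta^*\|_{2,\eta}^2\big)^{1/2}
\le Cm^{-\min\{1/(d+2),\,s/d\}} .
\]
\end{theorem}

\noindent\textbf{Proof.}
We first show that any choice of batches with $\sum_k\vartheta_k\le C$ satisfies
\begin{equation}\label{eq:master}
\big(\E\|\hat f^K-f_\eta^*\|_{2,\eta}^2\big)^{1/2}
\le Cr_K^s+C\sum_{k=1}^K\vartheta_kr_k^s .
\end{equation}
For such a choice, $h_k\asymp r_k\vartheta_k$ and
$(m_kh_k^d)^{-1/2}\asymp\vartheta_k$.

\underline{Step 1: propagation of errors}. By construction,
$\Lip(\hat f^k)\le(1+L)\ell_k$. As in the proof of Theorem~\ref{thm:reg}, induction
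gives $\Lip(\hat v^k)\le\ell_k$ for every sample. By Lemma~\ref{lem:basic}(iv),
$\Lambda_k$ fixes $P_\eta\hat v^k$. On adapted functions, $\|\cdot\|_{2,\eta}$ and the
Lebesgue $\mathcal L^2$-norm agree up to a factor $\sqrt{c_0}$. Hence
\begin{equation}\label{eq:proj}
\|\hat f^k-\Pi P_\eta\hat v^k\|_{2,\eta}\le c_0\|y^k-P_\eta\hat v^k\|_{2,\eta}.
\end{equation}
Let $v^*$ be the fixed point of $\Gamma$, and put
\[
\xi_k:=\big(\E\|\hat v^k-v^*\|_{2,\eta}^2\big)^{1/2},\qquad
\varepsilon_k:=\max_{j\le k}\big(\E\|y^j-P_\eta\hat v^j\|_{2,\eta}^2\big)^{1/2}.
\]
Compare $\hat v^k$ with $\Gamma(\hat v^{k-1})$. By Lemma~\ref{lem:R},
\eqref{eq:Gamma} and \eqref{eq:proj}, we have
$\xi_k\le q\xi_{k-1}+2qc_0\varepsilon_{k-1}$. Since $\xi_0\le C$, $q^k=r_k^s$ and
$\varepsilon_k$ is nondecreasing,
\begin{equation}\label{eq:xi}
\xi_k+\xi_{k-1}\le C(r_k^s+\varepsilon_{k-1}).
\end{equation}

\underline{Step 2: sampling errors}. We have
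\[
y^k-P_\eta\hat v^k=(y^{k-1}-P_\eta\hat v^{k-1})
+(\hat P_k-P_\eta)(\hat v^k-\hat v^{k-1}).
\]
The increment $\hat v^k-\hat v^{k-1}$ depends only on batches $1,\dots,k-1$, and its
Lipschitz modulus is at most $Cr_k^{s-1}$. Apply Lemma~\ref{lem:cell} conditionally
on those batches. Together with \eqref{eq:xi}, this gives
\[
\varepsilon_k\le\varepsilon_{k-1}+Cr_k^{s-1}h_k
+C\frac{\xi_k+\xi_{k-1}}{(m_kh_k^d)^{1/2}}
\le(1+C\vartheta_k)\varepsilon_{k-1}+C\vartheta_kr_k^s .
\]
Since $\varepsilon_0=0$ and $\prod_k(1+C\vartheta_k)\le C$, we obtain
$\varepsilon_K\le C\sum_k\vartheta_kr_k^s$. By \eqref{eq:proj} and
$f_\eta^*=\Pi P_\eta v^*$, the left-hand side of \eqref{eq:master} is at most
$c_0\varepsilon_K+\xi_K$. This proves \eqref{eq:master}.

\underline{Step 3: choice of the batches}. Suppose first that $s<d/(d+2)$. Choose
$\zeta>0$ with $(d-\zeta)/(d+2)>s$, and put $c_\zeta:=1-q^{\zeta/s}$. Let $K$ be the
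largest integer with $mr_K^d\ge1$, and let
$m_k:=\lfloor c_\zeta m(r_K/r_k)^\zeta\rfloor$. The batch sizes sum to at most $m$.
Since $mr_K^\zeta\ge m^{1-\zeta/d}\to\infty$, rounding changes them by a bounded
factor. Thus
\[
\vartheta_k\asymp(r_K/r_k)^{(d-\zeta)/(d+2)},
\]
so $\sum_k\vartheta_k\le C$. The right-hand side of \eqref{eq:master} is at most
$Cr_K^s\le Cm^{-s/d}$.

Now suppose that $s>d/(d+2)$. Choose $\zeta>0$ with $(d+\zeta)/(d+2)<s$. Let $K$ be
the largest integer with $mr_K^{d+\zeta}\ge1$, and let
$m_k:=\lfloor c_\zeta mr_k^\zeta\rfloor$, with $c_\zeta$ defined as before. Again the
sizes sum to at most $m$, and $mr_K^\zeta\to\infty$. Here
\[
\vartheta_k\asymp m^{-1/(d+2)}r_k^{-(d+\zeta)/(d+2)},
\]
so $\sum_k\vartheta_k\le C$ and $\sum_k\vartheta_kr_k^s\le Cm^{-1/(d+2)}$. Finally,
$r_K^s\le Cm^{-s/(d+\zeta)}\le Cm^{-1/(d+2)}$. $\hfill\square$

\begin{remark}\rm
Theorem~\ref{thm:reg}, inequality \eqref{eq:stab2} and Theorem~\ref{thm:est} use the
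matrix $M$ only through Lemma~\ref{lem:basic}(i). They therefore extend to games in
which $a\mapsto-(\nabla_{a_i}u_i(a,\theta))_{i\in N}$ is strongly monotone uniformly in
$\theta$, as in Ui~\cite{Ui}, and Assumption~\ref{ass:u}(a) holds. A small common step
size then makes $T$ an $\alpha$-contraction for some $\alpha<1$. One takes
$q=\alpha/(1+\sqrt{1-\alpha^2})$ and understands the equilibrium up to null sets.
\end{remark}

\section{Lower bounds}\label{se:lb}

All the lower bounds concern the game $G_\rho$ of Example~\ref{ex:W}. They use the
weaker error norm $\|\cdot\|_{1,\eta}$ and the stronger distance $\dd_{\mathrm K,2}$,
so they also hold for $\|\cdot\|_{2,\eta}$ and $\dd_{\mathrm K,1}$. For a class $\M$
of priors, define the modulus of stability and the minimax risk by
\begin{align*}
\Omega(\delta,\M)&:=\sup\big\{\|f_\eta^*-f_\mu^*\|_{1,\eta}:\
\eta,\mu\in\M,\ \dd_{\mathrm K,2}(\eta,\mu)\le\delta\big\},\\
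\mathcal R(m,\M)&:=\inf_{\hat f}\sup_{\eta\in\M}\E\|\hat f-f_\eta^*\|_{1,\eta}.
\end{align*}
The infimum is over all estimators based on $m$ independent type profiles.

Fix a smooth $\psi:\R^d\to[0,1]$ with compact support in $(0,1)^d$ and with $\psi=1$
on $[1/4,3/4]^d$. Partition $\Theta_1$ into cubes $Q$ of side $h$, and let $\psi_Q$ be
the copy of $\psi$ translated and dilated to $Q$, with the same height. For a family
$\omega=(\omega_Q)$ of zeros and ones, put $\psi_\omega:=\sum_Q\omega_Q\psi_Q$. The
two constant families are denoted by $\mathbf 0$ and $\mathbf 1$.

\begin{theorem}[Lower bounds under the TV condition]\label{thm:lb1}
Consider $G_\rho$. Let $\gamma>0$, and let $\M$ be the set of priors in
$\M_\gamma^{\rm TV}$ with uniform marginals. For all small $\delta$ and large $m$,
\[
\Omega(\delta,\M)\ge c\,\delta^{1/2},\qquad\mathcal R(m,\M)\ge c\,m^{-1/(d+2)} .
\]
\end{theorem}

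Thus Theorems~\ref{thm:stab}(ii) and~\ref{thm:estTV} are sharp. In particular, no
bound that is linear in the joint Kantorovich distance is possible, even with equal
marginals.

\noindent\textbf{Proof.}
For a small fixed $\epsilon>0$, put
$g_\omega:=\epsilon h^2\,\partial\psi_\omega/\partial x_1$. This function has
integral zero, with $\|g_\omega\|_\infty\le C\epsilon h$,
$\Lip(g_\omega)\le C\epsilon$ and $\int|g_{\mathbf 1}|\asymp h$. Let $\eta^\omega$
have the density $1+g_\omega(\theta_1)\cos\pi x_2$. Its marginals are uniform, so this
is also the density of both beliefs, and $\eta^\omega\in\M$ if $\epsilon$ is small.

Let $f^\omega$ be the equilibrium. Integrating \eqref{eq:lin} gives
$\int f_1^\omega=\int f_2^\omega=0$. The equation for player 2 then gives
$f_2^\omega=(1+O(h))\cos\pi x_2$, and the one for player 1 gives
\begin{equation}\label{eq:f1}
f_1^\omega(\theta_1)=\cos\pi x_1+\tfrac\rho2g_\omega(\theta_1)+O(h^2),
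\end{equation}
uniformly in $\omega$ and $\theta_1$.

Consider the map that replaces $x_1$ by
$x_1+\epsilon h^2\psi_{\mathbf 1}(\theta_1)\cos\pi x_2$ and fixes the other
coordinates. It is a diffeomorphism of $\Theta$ whose Jacobian determinant is the
density of $\eta^{\mathbf 1}$. It therefore transports $\eta^{\mathbf 1}$ to the
uniform distribution, and it moves points by at most $\epsilon h^2$. By
\eqref{eq:f1}, the two equilibria differ by at least $ch$ in $\mathcal L^1$. Taking
$h\asymp\sqrt\delta$ proves the first bound.

If $\omega$ and $\omega'$ differ on one cube, the $\chi^2$-divergence between
$\eta^\omega$ and $\eta^{\omega'}$ is at most $Ch^{d+2}$, and so is their KL
divergence. Choose $h\asymp m^{-1/(d+2)}$ with a small constant. By Pinsker's
inequality, the laws of the two samples are within TV distance $1/2$.
Lemma~\ref{lem:Assouad} and \eqref{eq:f1} give $\mathcal R(m,\M)\ge ch-Ch^2$.
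$\hfill\square$

\begin{theorem}[Lower bounds under the Kantorovich condition]\label{thm:lb2}
Consider $G_\rho$, and let $c_0>1$. Then the following assertions hold for all small
$\delta$ and large $m$.
\begin{itemize}
\item[(i)] If $L\ge2$, then
\[
\Omega(\delta,\M_{L,c_0})\ge c\,\delta^{\min\{1/2,\overline s\}},\qquad
\mathcal R(m,\M_{L,c_0})\ge c\,m^{-\min\{1/(d+2),\,\overline s/d\}} .
\]
\item[(ii)] Let $L\ge3$ and $\rho(L-1)>1$. Suppose that each player derives its
beliefs from its own prior, that these beliefs satisfy \eqref{eq:L}, and that all the
marginal densities take values in $[1/c_0,c_0]$. Given $m$ independent profiles from
each of the two priors, every estimator of $f_1^*$ has worst-case expected
$\mathcal L^1$-error at least $c\,m^{-s_0/d}$, where $s_0:=\log(1/\rho)/\log(L-1)$.
\end{itemize}
\end{theorem}

The idea is to relabel the types of player 1 inside small cubes. This shifts the
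Weierstrass function \eqref{eq:W}, and it cannot be detected in a cube that contains
no observation.

\noindent\textbf{Proof.}
\underline{Part (i)}. For small $\gamma$, the class in Theorem~\ref{thm:lb1} is
contained in $\M_{L,c_0}$. It therefore suffices to assume $\overline s<1$ and to prove
the lower bounds $c\delta^{\overline s}$ and $cm^{-\overline s/d}$. Take
$b=\lfloor2L\rfloor-1$, and let $\eta^0$ and $W$ be as in Example~\ref{ex:W}. Then
$qb>1$. Let $h=b^{-K}$, so that $q^K\ge h^{\overline s}$ and $h=o(q^K)$ as
$K\to\infty$.

\emph{The priors.} Let $H_\omega:\Theta_1\to\Theta_1$ replace $x_1$ by
$x_1+\epsilon h\psi_\omega(\theta_1)$ and fix the other coordinates. For small
$\epsilon$, this is a diffeomorphism that maps each cube onto itself, and both it and
its inverse are $(1+C\epsilon)$-Lipschitz. Let $\mu^\omega$ be the law of
$(H_\omega^{-1}(\theta_1),\theta_2)$ when $\theta\sim\eta^0$. Its marginal densities
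are $1+O(\epsilon)$. Player 1's belief at $\theta_1$ is the original belief at
$H_\omega(\theta_1)$. Player 2's belief is the image of the original one under
$H_\omega^{-1}$. Thus \eqref{eq:L} holds with modulus $(1+C\epsilon)(b+1/b)/2$, and
$\mu^\omega\in\M_{L,c_0}$ for all sufficiently small $\epsilon$, uniformly in $K$ and
$\omega$.

\emph{The equilibria.} Put
$W^\omega(\theta_1):=W(x_1+\epsilon h\psi_\omega(\theta_1))$. Under $\mu^\omega$, the
profile $(W^\omega,W)$ satisfies player 2's equation in \eqref{eq:lin} exactly, and
player 1's equation up to an error of at most $\pi\epsilon h$. The right-hand side of
\eqref{eq:lin} is a $\rho$-contraction in the supremum norm. Hence the equilibrium
$f^\omega$ satisfies
\begin{equation}\label{eq:near}
\|f_1^\omega-W^\omega\|_\infty\le Ch .
\end{equation}

\emph{Separation.} Regard $W$ as a $2$-periodic function on $\R$. For every $k$,
\begin{equation}\label{eq:self}
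W(x)=W_k(x)+q^kW(b^kx),
\end{equation}
where $W_k$ is the sum of the first $k$ terms of \eqref{eq:W}. Since $qb>1$, there is
a constant $C_1$ with $\Lip(W_k)\le C_1(qb)^k$. We claim that there are arbitrarily
small $\epsilon>0$ with
\begin{equation}\label{eq:rough}
\int_{1/4}^{3/4}|W(t+\epsilon)-W(t)|\,dt\ge2C_1\epsilon .
\end{equation}
Otherwise $W$ has bounded variation on $(1/4,3/4)$. By \eqref{eq:self}, it then has
bounded variation on $(b^k/4,3b^k/4)$, and hence on a full period. Its Fourier
coefficient at frequency $b^k$ is then $O(b^{-k})$, which contradicts $qb>1$.

Fix a sufficiently small $\epsilon$ satisfying \eqref{eq:rough}. At least half of the
cubes have an $x_1$-range $[jh,(j+1)h]$ with $j$ even. On the concentric cube of side
$h/2$ inside such a cube $Q$, we have $\psi_Q=1$. By \eqref{eq:self} with $k=K$ and by
\eqref{eq:rough},
\[
\int_Q|W^{\mathbf 1}-W^{\mathbf 0}|\ge2^{1-d}h^dq^K(2C_1\epsilon-C_1\epsilon).
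\]
Summing over these cubes gives
\begin{equation}\label{eq:sep}
\int_{\Theta_1}|W^{\mathbf 1}-W^{\mathbf 0}|\ge cq^K .
\end{equation}

\emph{Conclusion.} We have
$\dd_{\mathrm K,2}(\mu^{\mathbf 0},\mu^{\mathbf 1})\le h$. Choose the least $K$ with
$h\le\delta$. By \eqref{eq:near} and \eqref{eq:sep},
$\Omega(\delta,\M_{L,c_0})\ge cq^K-Ch\ge c\delta^{\overline s}$.

If $\omega$ and $\omega'$ differ only on $Q$, then $\mu^\omega$ and $\mu^{\omega'}$
agree outside the event $\{\theta_1\in Q\}$, which has probability $h^d$ under both.
The laws of the two samples are therefore within TV distance $mh^d$. Choose the least
$K$ with $mh^d\le1/4$. Lemma~\ref{lem:Assouad}, \eqref{eq:near} and \eqref{eq:sep}
give $\mathcal R(m,\M_{L,c_0})\ge cq^K-Ch\ge cm^{-\overline s/d}$.

\underline{Part (ii)}. Take $b=\lceil L\rceil-1$, so that $L-1\le b<L$ and
$\rho b>1$. Let $(x_1,x_2)=(X,S(X))$ under player 1's prior and $(x_1,x_2)=(S(X),X)$
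under player 2's prior, with the other coordinates as before. Each player is certain
that $x_j=S(x_i)$, so the beliefs have modulus $b<L$, and all marginals are uniform.
The solution of \eqref{eq:lin} is now $W=\sum_{k\ge0}\rho^k\phi_k$. Apply the
relabelling $H_\omega^{-1}$ to both priors. The proofs of
\eqref{eq:near}--\eqref{eq:sep} are unchanged, with $\rho$ in place of $q$. For
neighbouring $\omega$, the laws of the $2m$ observations are within TV distance
$2mh^d\le1/2$. Since $\rho^K\ge h^{s_0}$, the conclusion follows as in part (i).
$\hfill\square$

It may be useful to put the upper and lower bounds side by side for $L\ge2$. The rate
$m^{-1/(d+2)}$ is attained for every game with condition number $\kappa$ if
$q^{d+2}(2L+3)^d<1$. It is unattainable for $G_\rho$ if $q^{d+2}(2L-2)^d>1$. In the
range $d/(d+2)<\underline s\le\overline s<1$, an equilibrium can have unbounded
variation on every interval and still be estimated as fast as a Lipschitz regression
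function.

For $G_\rho$ we have $\log(1/q)\sim\sqrt{2(1-\rho)}$ as $\rho\uparrow1$. For fixed
$L\ge3$ and $\rho$ close to one, the sample size needed for accuracy
$\varepsilon\downarrow0$ is therefore
$\varepsilon^{-\Theta(d\log L/\sqrt{1-\rho})}$ with a common prior, and at least
$\varepsilon^{-cd\log L/(1-\rho)}$ without one. For example, $\rho=0.99$ and $L=10$
give $\underline s\approx0.045$, $\overline s\approx0.049$ and $s_0\approx0.0046$.

\section{Concluding Remarks}\label{se:end}

The condition $\rho(M)<1$ guarantees a unique equilibrium, but it does not by itself
say how accurately that equilibrium can be recovered. Under the TV condition, the size
of $\rho(M)$ affects only the constants. For beliefs that are Lipschitz in the
Kantorovich metric it enters the exponents, and the common prior improves the
dependence from $1-\rho(M)$ to $\sqrt{1-\rho(M)}$.

Some questions remain open. When the exponents are governed by $s$, we have located
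them only between the values given by $\underline s$ and $\overline s$, whose ratio is
$1+O(1/(L\log L))$ uniformly in $\kappa$. The lower bounds are worst-case statements
for a given $\kappa$ and use $\beta=1$, so we do not know whether the dependence on
$\beta$ is necessary. For the order-one distance, \eqref{eq:stab1} leaves a further
gap when $\underline s>1/3$. Finally, the multiscale estimator requires a known bound
$L$ and bounds on the marginal densities, and we have not studied its computational
cost or its error at individual types.

\appendix
\section{Appendix}

\subsection{Averages over cubes}

The next lemma is the usual bias--variance bound for a partitioning estimator. What
matters for Theorem~\ref{thm:est} is that the stochastic term is proportional to the
$\mathcal L^2$-norm of the function being averaged.

\begin{lemma}\label{lem:cell}
Let $\eta\in\M_{L,c_0}$, let $g:\Theta\to\R^z$ be a fixed Lipschitz function, and let
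$\hat P$ be built from $m$ independent draws from $\eta$ with mesh $h$. Then
\[
\big(\E\|\hat Pg-P_\eta g\|_{2,\eta}^2\big)^{1/2}
\le Ch\Lip(g)+C(mh^d)^{-1/2}\|g\|_{2,\eta}.
\]
\end{lemma}

\noindent\textbf{Proof.}
A cube $Q\subset\Theta_i$ has probability $p_Q\ge h^d/c_0$. Let $m_Q$ be its sample
count, let $\hat g_Q$ be the value of $(\hat Pg)_i$ on $Q$, and put
$\bar g_Q:=\E[g_i\mid\theta_i\in Q]$ and $V_Q:=\E[\|g_i\|^2\mid\theta_i\in Q]$. By
Lemma~\ref{lem:basic}(iv), $\|(P_\eta g)_i-\bar g_Q\|\le Ch\Lip(g)$ on $Q$. Given
$m_Q$, the expectation of $\|\hat g_Q-\bar g_Q\|^2$ is at most
$V_Q/\max\{1,m_Q\}\le2V_Q/(m_Q+1)$. Since $m_Q$ is binomial,
$\E[1/(m_Q+1)]\le1/(mp_Q)\le c_0/(mh^d)$. Multiply by $p_Q$ and sum over $Q$ and $i$,
using $\sum_{i,Q}p_QV_Q=\|g\|_{2,\eta}^2$. $\hfill\square$

\subsection{Assouad's lemma}

We use the following form of Assouad's lemma, cf.~\cite[Chapter 2]{Tsy}.

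\begin{lemma}\label{lem:Assouad}
Let $\mathcal Q$ be a finite measurable partition of $\Theta_1$, and let $F^0,F^1$ be
integrable functions on $\Theta_1$. For $\omega\in\{0,1\}^{\mathcal Q}$, let $F^\omega$
equal $F^{\omega_Q}$ on each $Q\in\mathcal Q$. Suppose that the laws of the data under
$\omega$ and $\omega'$ are within TV distance $1/2$ whenever these differ in one
coordinate. Then every estimator $\hat F$ satisfies
\[
\max_\omega\E_\omega\int_{\Theta_1}|\hat F-F^\omega|
\ge\frac14\int_{\Theta_1}|F^1-F^0| .
\]
\end{lemma}

\noindent\textbf{Proof.}
If $\omega$ and $\omega'$ differ only at $Q$, the two laws have a common part of mass
at least $1/2$. By the triangle inequality,
\[
\E_\omega\int_Q|\hat F-F^\omega|+\E_{\omega'}\int_Q|\hat F-F^{\omega'}|
\ge\frac12\int_Q|F^1-F^0| .
\]
Average over $\omega$ and sum over $Q$. $\hfill\square$

\end{document}
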